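\documentclass[1p,final]{elsarticle}
\usepackage{amsfonts,amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\begin{frontmatter}

\title{Optimal codebooks from $\mathbb{Z}_4$-valued quadratic forms: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Codebooks meeting the Levenshtein bound have the least possible correlation for their size. Qi, Mesnager and Tang (arXiv:1905.08834) obtained such codebooks, with parameters $(2^{2m}+2^m,2^m)$ and alphabet size $6$, from $\mathbb{Z}_4$-valued quadratic forms attached to a chain of subfields of $\mathbb{F}_{2^m}$. This paper gives a short, self-contained proof of their theorem in full generality. The proof computes no radical and uses no induction or descent along the chain. It reduces the theorem to one character sum, which vanishes because a field extension of odd degree contains no element of degree $2$.
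\end{abstract}

\end{frontmatter}

\section{Introduction}

Large sets of nearly orthogonal signals are needed in multiple access communications, compressed sensing and quantum measurement. A set $\mathcal{C}$ of $N$ unit vectors in $\mathbb{C}^K$ is called an $(N,K)$ codebook, and the values taken by the coordinates of these vectors form its alphabet. Its quality is measured by
$$
I_{\max}(\mathcal{C})=\max\left\{|\mathbf{c}\,\mathbf{d}^H| : \mathbf{c},\mathbf{d}\in\mathcal{C},\ \mathbf{c}\neq\mathbf{d}\right\}.
$$
For $N>K^2$, the Levenshtein bound \cite{L83} states that
\begin{equation}\label{lev}
I_{\max}(\mathcal{C})\geq\sqrt{\frac{2N-K^2-K}{(N-K)(K+1)}}.
\end{equation}
Codebooks meeting this bound or its real analogue include:
\begin{itemize}
\item real $(2^{2m-1}+2^m,2^m)$ codebooks for even $m$, from Kerdock codes and bent functions \cite{CCKS97,DMTX18,ZDL14};
\item $(p^{2m}+p^m,p^m)$ codebooks for odd primes $p$, from planar functions \cite{DY07};
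\item $(2^{2m}+2^m,2^m)$ codebooks, from $\mathbb{Z}_4$-valued quadratic forms \cite{CCKS97,HY17,QMT19}.
\end{itemize}

Qi, Mesnager and Tang \cite{QMT19} extended a construction of Heng and Yue \cite{HY17} from one subfield of $\mathbb{F}_{2^m}$ to a chain of subfields. Their forms are $f_a(x)=f(ax)$ for a fixed form $f$, and the difficulty is to show that $f_a-f_b$ is generalized bent whenever $a\neq b$. We know of three routes to this fact. Each proves that the bilinear form of $f_a-f_b$ is nondegenerate, and the codebook then follows as in \cite{CCKS97,HY17} or in Kantor's recent note \cite{K26}.
\begin{itemize}
\item The proof in \cite[Lemma 7]{QMT19}, like that of Ding et al.\ \cite[Theorem 3.4]{DMTX18}, pushes the equation of the radical down the chain by traces. It locates the first level at which a solution survives, and solves a quadratic equation there to reach a contradiction.
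\item The bilinear forms can be built, one subfield at a time, by the operations on symplectic spreads of Kantor and Williams \cite{KW04,KW10}. See the dilations of Dempwolff and Kantor \cite[Theorem 3.22]{DK13}.
\item Nondegeneracy amounts to the permutation property of a polynomial $xL(x)$ (Remark \ref{pp}). This was proved for one subfield by Blokhuis et al.\ \cite{BCHO01}, and follows for a chain from the recursion of Laigle-Chapuy \cite{LC07}; see also \cite{DM13}. In the account of Wu and Liu \cite{WL13}, on which we rely for these three papers, each inductive step puts the map in triangular form and shows that a map $\alpha z^2+\beta z$ permutes the kernel of a trace. This is the shortest earlier route known to us.
\end{itemize}

This paper avoids the passage from level to level. Bentness follows once the rows of certain square $\pm1$ matrices are orthogonal, and we check the columns instead. The inner product of two columns is a character sum with a single parameter $t$. The subfields containing $t$ drop out of this sum. All the others are handled at once, since $1,t,t^2$ are linearly independent over the largest of them.

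Checking columns is a known device. It is the criterion of Belovs and Smotrovs for mutually unbiased bases \cite[Proposition 14]{BS08}, and it corresponds to the character test for permutation polynomials \cite[Theorem 7.7]{LN97}, applied to other quadratic polynomials in, for example, \cite{CM24}. The polarization in Lemma \ref{polar} and the passage from bent functions to codebooks are also standard. We prove all of these steps in the form needed. Our contribution is the proof of Lemma \ref{key}, which we have not seen elsewhere.

Section 2 fixes notation. Section 3 states and proves the theorem of \cite{QMT19}, and Section 4 concludes.

\section{Preliminaries}

Throughout, $m$ is a positive integer, $F=\mathbb{F}_{2^m}$ and $\omega=\sqrt{-1}$. We write $\tr$ for the trace from $F$ to $\mathbb{F}_2$, so that $\tr(x^2)=\tr(x)$. For $c\in\mathbb{F}_2$, we read $2c$ as an element of $\mathbb{Z}_4$.

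\subsection{Galois rings}

The Galois ring $R=\mathbb{GR}(4,m)$ has residue field $F$. Each $x\in F$ has a unique lift $\widehat{x}\in R$ with $\widehat{x}^{\,2^m}=\widehat{x}$, its Teichm\"uller representative. These lifts satisfy $\widehat{xy}=\widehat{x}\,\widehat{y}$ and $\widehat{x+y}=\widehat{x}+\widehat{y}+2\widehat{\sqrt{xy}}$. The trace $\Tr:R\to\mathbb{Z}_4$ is additive and reduces to $\tr$ modulo $2$; see \cite{HKCSS94} for these facts. Hence
\begin{equation}\label{teich}
\Tr(\widehat{x+y})=\Tr(\widehat{x})+\Tr(\widehat{y})+2\,\tr(xy).
\end{equation}
The functions in \cite{QMT19} are defined on the Teichm\"uller representatives. We regard them as functions on $F$ through $x\mapsto\widehat{x}$.

\subsection{$\mathbb{Z}_4$-valued quadratic forms}

A map $Q:F\to\mathbb{Z}_4$ is a $\mathbb{Z}_4$-valued quadratic form if
$$
Q(x+y)=Q(x)+Q(y)+2B(x,y)
$$
for a symmetric bilinear form $B:F\times F\to\mathbb{F}_2$. This forces $Q(0)=0$. We call $Q$ generalized bent if its Walsh transform
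$$
\chi_Q(\lambda)=\sum_{x\in F}\omega^{Q(x)+2\tr(\lambda x)}
$$
has absolute value $2^{m/2}$ at every $\lambda\in F$.

\subsection{Codebooks from quadratic forms}

For a form $Q$ and $\lambda\in F$, put
$$
\mathbf{c}_{Q,\lambda}=2^{-m/2}\left(\omega^{Q(x)+2\tr(\lambda x)}\right)_{x\in F}.
$$
Let $E$ be the standard basis of $\mathbb{C}^{2^m}$. As in \cite{HY17,QMT19}, a set $S$ of forms gives the codebook
\begin{equation}\label{codebook}
\mathcal{C}_S=\left\{\mathbf{c}_{Q,\lambda}: Q\in S\cup\{0\},\ \lambda\in F\right\}\cup E.
\end{equation}

\section{Codebooks from a chain of subfields}

In this section we recall the forms of \cite{QMT19} and prove that their codebooks are optimal.

Let $l\geq1$, and let $F_1\subset\cdots\subset F_l=F$ be subfields such that each degree $d_j=[F:F_j]$ is odd. Write $|F_j|=2^{e_j}$. Choose $\gamma_j\in F_j$ for $1\leq j\leq l-1$ such that
\begin{equation}\label{cond}
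s_k:=1+\gamma_1+\cdots+\gamma_k\neq0\qquad(0\leq k\leq l-1).
\end{equation}
Squaring shows that this is the condition $1+\sum_{j\leq k}\gamma_j^2\neq0$ of \cite{QMT19}. Set
$$
q_j(x)=\sum_{i=1}^{(d_j-1)/2}\tr\left(x^{2^{ie_j}+1}\right),
$$
and, for $a\in F$,
\begin{equation}\label{fa}
f(x)=\Tr(\widehat{x})+2\sum_{j=1}^{l-1}q_j(\gamma_jx),\qquad f_a(x)=f(ax).
\end{equation}

Let $T_j$ be the trace from $F$ to $F_j$. It is $F_j$-linear, and it fixes $F_j$ pointwise because $d_j$ is odd. Transitivity of traces therefore gives
\begin{equation}\label{proj}
\tr\circ T_k=\tr,\qquad T_j\circ T_k=T_j\quad(j\leq k).
\end{equation}

We need two lemmas. The first is the usual polarization formula; compare \cite[Lemma 3.6]{DMTX18} and \cite[Lemma 5]{QMT19}.

\begin{lemma}\label{polar}
The map $f$ is a $\mathbb{Z}_4$-valued quadratic form with bilinear form
$$
B(x,y)=\tr(xy)+\sum_{j=1}^{l-1}\tr\left(\gamma_j^2\left(xy+T_j(x)T_j(y)\right)\right).
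$$
\end{lemma}

\begin{proof}
Fix $j$ and let $\sigma(x)=x^{2^{e_j}}$, an automorphism of order $d_j$ that preserves $\tr$. Then
$$
q_j(x+y)+q_j(x)+q_j(y)
=\sum_{i=1}^{(d_j-1)/2}\tr\left(y\sigma^i(x)+y\sigma^{-i}(x)\right)
=\tr\left(xy+yT_j(x)\right).
$$
By (\ref{proj}), $\tr(yT_j(x))=\tr(T_j(x)T_j(y))$. Replace $x,y$ by $\gamma_jx,\gamma_jy$, sum over $j$, and use (\ref{teich}).
\end{proof}

The second lemma is the heart of the proof.

\begin{lemma}\label{key}
For all $x,y\in F^*$,
$$
\sum_{a\in F}(-1)^{B(ax,ay)}=0.
$$
\end{lemma}

\begin{proof}
After rescaling $a$, we may take $x=1$ and $y=t^2$ with $t\in F^*$. If $t\in F_j$, then the $j$-th summand of $B(a,at^2)$ is $\tr\left((\gamma_jat)^2+T_j(\gamma_jat)^2\right)$, which is $0$ by (\ref{proj}). The fields not containing $t$ are $F_1,\ldots,F_k$ for some $k$ with $0\leq k\leq l-1$, so
$$
B(a,at^2)=\tr(s_kat)+\sum_{j=1}^{k}\tr\left(\gamma_j^2\,T_j(a)\,T_j(at^2)\right).
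$$
If $k=0$, this is a nonzero linear function of $a$ and we are done.

Otherwise $t$ has odd degree greater than $1$ over $F_k$, so $1,t,t^2$ are linearly independent over $F_k$. As the trace form is nondegenerate, the linear map
$$
a\longmapsto(u,v,w)=\left(T_k(a),\,T_k(at),\,T_k(at^2)\right)
$$
takes every value in $F_k^3$ equally often. Since $s_k\in F_k$, (\ref{proj}) gives
$$
B(a,at^2)=\tr(s_kv)+\sum_{j=1}^{k}\tr\left(\gamma_j^2\,T_j(u)\,T_j(w)\right).
$$
Here $v$ occurs only in the first term, which is a nonzero linear function on $F_k$ by (\ref{cond}) and (\ref{proj}). The sum over $v$ therefore vanishes.
\end{proof}

We can now prove the two main statements of \cite{QMT19}, Theorems 8 and 9 there.

\begin{theorem}\label{bent}
Let $f_a$ be given by (\ref{fa}). Then $S=\{f_a:a\in F^*\}$ consists of $2^m-1$ generalized bent $\mathbb{Z}_4$-valued quadratic forms, and any two of them have a generalized bent difference.
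\end{theorem}

\begin{proof}
By Lemma \ref{polar}, $f_a$ is a quadratic form with bilinear form $B(ax,ay)$. For $y\in F^*$, consider the square matrix
$$
H_y=\left((-1)^{B(ax,ay)}\right)_{a,x\in F}.
$$
Two columns $x\neq x'$ have inner product $\sum_a(-1)^{B(a(x+x'),ay)}$, which is $0$ by Lemma \ref{key}. Thus $2^{-m/2}H_y$ is an orthogonal matrix, and the rows of $H_y$ are orthogonal too.

Let $g=f_a-f_b$ with $a,b\in F$ distinct. For every $\lambda\in F$,
\begin{align*}
|\chi_g(\lambda)|^2
&=\sum_{x,y\in F}\omega^{g(x+y)-g(x)+2\tr(\lambda y)}\\
&=\sum_{y\in F}\omega^{g(y)+2\tr(\lambda y)}\sum_{x\in F}(-1)^{B(ax,ay)+B(bx,by)}=2^m,
\end{align*}
because for $y\neq0$ the inner sum is the inner product of rows $a$ and $b$ of $H_y$. So $f_a-f_b$ is generalized bent, and in particular nonzero. The case $b=0$ shows that each member of $S$ is generalized bent.
\end{proof}

\begin{theorem}\label{main}
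For $S=\{f_a:a\in F^*\}$, the codebook $\mathcal{C}_S$ in (\ref{codebook}) has parameters $(2^{2m}+2^m,2^m)$, alphabet size $6$ and $I_{\max}(\mathcal{C}_S)=2^{-m/2}$. It meets the Levenshtein bound.
\end{theorem}

\begin{proof}
We have $\mathbf{c}_{f_a,\lambda}\mathbf{c}_{f_b,\mu}^H=2^{-m}\chi_{f_a-f_b}(\lambda+\mu)$. This is $0$ if $a=b$ and $\lambda\neq\mu$, and it has absolute value $2^{-m/2}$ if $a\neq b$, by Theorem \ref{bent}. The vectors of $E$ are mutually orthogonal, and their inner products with each $\mathbf{c}_{f_a,\lambda}$ have absolute value $2^{-m/2}$. So the $2^{2m}+2^m$ vectors are distinct and $I_{\max}(\mathcal{C}_S)=2^{-m/2}$. For $K=2^m$ and $N=K^2+K$, the right side of (\ref{lev}) is also $2^{-m/2}$.

Every coordinate is $0$, $1$ or one of the four numbers $2^{-m/2}\omega^r$. The first two occur in $E$. If $\tr(x)=1$, then $f(x)$ is odd, so the other four occur at position $x$ as $a$ and $\lambda$ range over $\{0,1\}$.
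\end{proof}

\begin{remark}
For $\eta\in F$, the variant $f'_a$ in \cite[Remark 1]{QMT19} replaces $\Tr(\widehat{ax})$ by $\Tr((1+2\widehat{\eta})\widehat{ax})$. Then $f'_a(x)=f_a(x)+2\tr(\eta ax)$, and the added term only translates $\lambda$. Hence Theorems \ref{bent} and \ref{main} hold for these forms too, with the same codebook.
\end{remark}

\begin{remark}\label{pp}
Let $L(x)=x+\sum_{j=1}^{l-1}\gamma_j^2(x+T_j(x))$. Then $B(a,\theta a)=\tr(\theta\,aL(a))$ for all $\theta\in F$. A map $P:F\to F$ is a permutation exactly when $\sum_a(-1)^{\tr(\theta P(a))}=0$ for all $\theta\neq0$ \cite[Theorem 7.7]{LN97}. So Lemma \ref{key} also proves, in one step, that $xL(x)$ permutes $F$. This is the result obtained by applying the recursion of \cite{LC07} $l-1$ times, starting from $x^2$ on $F_1$.
\end{remark}

\section{Conclusion}

We have reproved that the codebooks of Qi, Mesnager and Tang meet the Levenshtein bound, for every $m$ and every admissible choice of subfields and coefficients. Summing over the parameter $a$ of the forms, rather than over their variable, replaces the study of radicals along the chain by the linear independence of $1,t,t^2$ over one subfield. It would be interesting to know whether the same approach leads to new optimal codebooks.

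\begin{thebibliography}{99}

\bibitem{BS08} A. Belovs, J. Smotrovs, A criterion for attaining the Welch bounds with applications for mutually unbiased bases, arXiv:0802.0855.

\bibitem{BCHO01} A. Blokhuis, R. S. Coulter, M. Henderson, C. M. O'Keefe, Permutations amongst the Dembowski--Ostrom polynomials, in: Finite Fields and Applications, Springer, 2001, 37--42.

\bibitem{CCKS97} A. R. Calderbank, P. J. Cameron, W. M. Kantor, J. J. Seidel, $\mathbb{Z}_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets, Proc. London Math. Soc. 75 (1997) 436--480.

\bibitem{CM24} R. Chen, S. Mesnager, Permutation polynomials of finite fields of even characteristic from character sums, arXiv:2406.15322.

\bibitem{DK13} U. Dempwolff, W. M. Kantor, Orthogonal dual hyperovals, symplectic spreads and orthogonal spreads, arXiv:1303.4073.

\bibitem{DM13} U. Dempwolff, P. M\"uller, Permutation polynomials and translation planes of even order, Adv. Geom. 13 (2013) 293--313.

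\bibitem{DMTX18} C. Ding, S. Mesnager, C. Tang, M. Xiong, Cyclic bent functions and their applications in codes, codebooks, designs, MUBs and sequences, arXiv:1811.07725.

\bibitem{DY07} C. Ding, J. Yin, Signal sets from functions with optimum nonlinearity, IEEE Trans. Commun. 55 (2007) 936--940.

\bibitem{HKCSS94} A. R. Hammons, P. V. Kumar, A. R. Calderbank, N. J. A. Sloane, P. Sol\'e, The $\mathbb{Z}_4$-linearity of Kerdock, Preparata, Goethals, and related codes, IEEE Trans. Inf. Theory 40 (1994) 301--319.

\bibitem{HY17} Z. Heng, Q. Yue, Optimal codebooks achieving the Levenshtein bound from generalized bent functions over $\mathbb{Z}_4$, Cryptogr. Commun. 9 (2017) 41--53.

\bibitem{K26} W. M. Kantor, MUBs from bent functions, arXiv:2605.17594.

\bibitem{KW04} W. M. Kantor, M. E. Williams, Symplectic semifield planes and $\mathbb{Z}_4$-linear codes, Trans. Amer. Math. Soc. 356 (2004) 895--938.

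\bibitem{KW10} W. M. Kantor, M. E. Williams, Nearly flag-transitive affine planes, Adv. Geom. 10 (2010) 161--183.

\bibitem{LC07} Y. Laigle-Chapuy, A note on a class of quadratic permutations over $\mathbb{F}_{2^n}$, in: Lecture Notes in Comput. Sci. 4851, Springer, 2007, 130--137.

\bibitem{L83} V. I. Levenshtein, Bounds for packings of metric spaces and some of their applications, Probl. Kibern. 40 (1983) 43--110.

\bibitem{LN97} R. Lidl, H. Niederreiter, Finite Fields, 2nd ed., Cambridge University Press, 1997.

\bibitem{QMT19} Y. Qi, S. Mesnager, C. Tang, Codebooks from generalized bent $\mathbb{Z}_4$-valued quadratic forms, arXiv:1905.08834.

\bibitem{WL13} B. Wu, Z. Liu, The compositional inverse of a class of bilinear permutation polynomials over finite fields of characteristic 2, arXiv:1301.0070.

\bibitem{ZDL14} Z. Zhou, C. Ding, N. Li, New families of codebooks achieving the Levenstein bound, IEEE Trans. Inf. Theory 60 (2014) 7382--7387.

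\end{thebibliography}

\end{document}
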